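\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Mn}{\mathcal M_n(\mathbb C)}
\newcommand{\Md}{\mathcal M_d(\mathbb C)}
\newcommand{\Mk}{\mathcal M_k(\mathbb C)}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Free positive maps via averaging over roots of unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Collins, Hayden and Nechita attached to every compactly supported probability measure $\mu$ on $\mathbb R$ a linear map on the $n\times n$ matrices. They showed that, for $1\leq k\leq n$, this map is $k$-positive exactly when the free convolution power $\mu^{\boxplus n/k}$ is supported in $[0,\infty)$. Their proof rests on the Nica--Speicher compression theorem. We give a short proof from the definition of freeness, with no cumulants, non-crossing partitions or analytic transforms. The idea is that $k$ rotated copies of a rank $k$ compression are free, and that their sum has a distribution which does not depend on $k$.

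We also give a direct proof of the companion result on entanglement detection by shifted GUE maps, for fixed input dimension and large output dimension.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Quantum channels are described by completely positive maps, and such maps are recognized by the positivity of a single operator, the Choi matrix. Maps which are merely positive are much harder to recognize. They matter in quantum information theory because they detect entanglement: a bipartite state must be entangled if it loses positivity when a positive map acts on one of its factors. The basic example is transposition \cite{per}, and the states which pass this test are called PPT.

Between these two notions lies a hierarchy. A linear map $\Phi$ between $C^*$-algebras is \emph{$k$-positive} if $\id_k\otimes\Phi$ is positive, where $\id_k$ is the identity map of $\Mk$. Collins, Hayden and Nechita \cite{chn} used free probability to build a large family of maps whose place in the hierarchy is known exactly. The aim of this paper is to give a simpler proof of their main theorem \cite[Theorems 1.1 and 3.2]{chn}, which reads as follows.

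\begin{theorem}\label{thm:main}
Let $\A$ be a unital $C^*$-algebra with a faithful tracial state $\tau$, containing a unital copy of $\Mn$ with matrix units $E_{ij}$. Let $X\in\A$ be self-adjoint, free from $\Mn$, and of distribution $\mu$. Define
$$\Phi_\mu:\Mn\to E_{11}\A E_{11},\qquad \Phi_\mu(E_{ij})=E_{1i}XE_{j1}.$$
Then, for $1\leq k\leq n$, the map $\Phi_\mu$ is $k$-positive if and only if $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$.
\end{theorem}

The algebra used in \cite{chn} is the free product $\Mn*L^\infty(\mathbb R,\mu)$, which satisfies these hypotheses for every compactly supported $\mu$.

The original proof combines two quoted results. One is a criterion for $k$-positivity from \cite{hlp}, which is linear algebra. The other carries the difficulty. It is the theorem of Nica and Speicher \cite{ns96} that compression by a free projection of trace $t$ produces $\mu^{\boxplus 1/t}$, up to a dilation. Their proof uses free cumulants and the Kreweras complement on non-crossing partitions; see also \cite[Lecture 14]{nsp}. Voiculescu's appendix to \cite{ns96} offers another approach to compression, and Shlyakhtenko and Tao \cite[Appendix A]{st} give a self-contained proof through the $R$-transform. The recent study of the maps $\Phi_\mu$ by Lee \cite{lee} again works with cumulants.

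All these results concern projections of arbitrary trace. In Theorem \ref{thm:main} the projection $P$ is a matrix, so it splits into rank one projections $p_1,\dots,p_k$, and this allows us to dispense with the computation altogether. If $U=\sum_r e^{2\pi\mathrm i r/k}p_r$, then
$$\sum_{j=1}^k U^j\Big(\frac nk\, PXP\Big)U^{*j}=n\sum_{r=1}^k p_rXp_r .$$
The left side is a sum of $k$ free copies of $\frac nk PXP$. The right side is block diagonal with identically distributed blocks, so its distribution does not depend on $k$. The case $k=n$ shows that this distribution is $\mu^{\boxplus n}$. Hence $\frac nk PXP$ has distribution $\mu^{\boxplus n/k}$.

The ingredients have precedents. Averaging over free conjugates by a unitary of finite order is a familiar device in operator algebras. The closest use we know is by Popa and Vaes \cite[Section 2]{pv}, who compute in this way the norm of a free symmetry compressed by a projection of trace $1/n$; their argument is essentially our case $P=1$. Conjugates by Weyl unitaries play a similar role in \cite[Section 2.2]{brown}. The freeness of our conjugates could also be deduced from \cite[Application 1.13]{ns96}, but we check it directly by the usual method of reduced words. What we add is to average inside the corner cut out by $P$ and to compare the ranks $k$ and $n$. This reaches every exponent $n/k$, and we have not seen it elsewhere.

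The second result announced in the introduction of \cite{chn} concerns the Gaussian Unitary Ensemble (GUE). It is logically independent of Theorem \ref{thm:main}, and we include a direct proof of it as well.

\begin{theorem}\label{thm:gue}
Fix $n\geq1$, $\alpha\in[0,1)$ and $\varepsilon>0$. Let $G_d\in\Mn\otimes\Md$ be a GUE matrix with entries of variance $1/(nd)$. Put $Z_d=2I-\alpha G_d$, and let $\Phi_d:\Mn\to\Md$ be the map with Choi matrix $C_d=\frac{2+\varepsilon}{\sqrt n}I+G_d^\top$. Almost surely, for all large $d$:
\begin{enumerate}
\item $Z_d$ is positive and PPT;
\item $\Phi_d$ is positive, and it is not completely positive if $2+\varepsilon<2\sqrt n$;
\item if $2(2+\varepsilon)<\alpha\sqrt n$, then $[\Phi_d\otimes\id_d](Z_d)$ is not positive, so $Z_d$ is entangled.
\end{enumerate}
\end{theorem}

Section \ref{sec:positive} reduces the $k$-positivity of $\Phi_\mu$ to the positivity of compressions of $X$. Section \ref{sec:free} contains the averaging argument and completes the proof of Theorem \ref{thm:main}. Section \ref{sec:gue} proves Theorem \ref{thm:gue}.

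\section{Positive maps and compressions}\label{sec:positive}

We keep the notation of Theorem \ref{thm:main}. The following lemma is a form of the known criterion \cite[Proposition 2.2]{hlp}. Its proof does not use freeness.

\begin{lemma}\label{lem:positive}
For $1\leq k\leq n$, the map $\Phi_\mu$ is $k$-positive if and only if $PXP\geq0$ for every rank $k$ projection $P\in\Mn$.
\end{lemma}

\begin{proof}
It suffices to test $\id_k\otimes\Phi_\mu$ on the matrices $\xi\xi^*$, where $\xi=\sum_{r,i}v_{ri}\,e_r\otimes e_i\in\mathbb C^k\otimes\mathbb C^n$. Put $V=\sum_{r,i}v_{ri}E_{ri}$; this is an arbitrary element of $\Mn$ whose last $n-k$ rows vanish. If $T$ is the column with entries $E_{11},\dots,E_{1k}$, then
$$[\id_k\otimes\Phi_\mu](\xi\xi^*)=\big[E_{1r}VXV^*E_{s1}\big]_{r,s=1}^k=T(VXV^*)T^*.$$
Since $T^*TV=V$, this operator is positive if and only if $VXV^*\geq0$.

Every such $V$ satisfies $V=VP$ for some rank $k$ projection $P$, and then $VXV^*=V(PXP)V^*$. Conversely, every rank $k$ projection is $P=V^*V$ for some such $V$, and then $PXP=V^*(VXV^*)V$. The lemma follows.
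\end{proof}

\section{The free model via averaging}\label{sec:free}

We first recall the definitions. We then show that the rotated copies of a compression are free, and finally we add them up.

\subsection{Freeness and convolution powers}

General references are \cite{vdn,nsp}. An element $a$ is \emph{centered} if $\tau(a)=0$. Unital subalgebras are \emph{free} if $\tau(a_1\cdots a_m)=0$ whenever each $a_i$ is a centered element of one of them and neighbouring factors come from different subalgebras. Elements are free if the unital algebras they generate are free. Writing each factor of a product as a scalar plus a centered element, and using induction on the number of factors, gives two standard facts.
\begin{itemize}
\item[(a)] The algebra generated by two unital subalgebras is spanned by $1$ and the products of centered elements taken alternately from the two.
\item[(b)] The trace of a word in free elements is a universal polynomial in their individual moments. An element occurring $l$ times contributes only moments of order at most $l$.
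\end{itemize}

The \emph{distribution} of a self-adjoint element $a$ is the compactly supported probability measure with moments $\tau(a^m)$. When the trace is faithful, its support is the spectrum of $a$.

For an integer $k\geq1$, the measure $\nu^{\boxplus k}$ is the distribution of a sum $a_1+\dots+a_k$ of free self-adjoint elements of distribution $\nu$. It determines $\nu$. Indeed, expanding $(a_1+\dots+a_k)^m$ and using (b), the $m$-th moment of $\nu^{\boxplus k}$ is $k$ times the $m$-th moment of $\nu$ plus a universal polynomial in the lower moments of $\nu$. So the moments of $\nu$ are recovered one by one.

The fractional powers of $\mu$ form a semigroup under $\boxplus$ which extends the integer powers. By the previous paragraph, $\mu^{\boxplus n/k}$ is therefore the unique compactly supported probability measure $\nu$ such that
\begin{equation}\label{eq:root}
\nu^{\boxplus k}=\mu^{\boxplus n}.
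\end{equation}
This is all we use about it. One may even take \eqref{eq:root} as the definition, since Proposition \ref{prop:law} below constructs a solution.

\subsection{Free conjugates in a corner}

Fix a projection $P\in\Mn$ of rank $k\geq1$. The corner $P\A P$ has unit $P$ and carries the faithful tracial state $\tau_P=\frac nk\tau$. Write $P=p_1+\dots+p_k$, with mutually orthogonal rank one projections $p_r\in\Mn$, and put
$$\omega=e^{2\pi\mathrm i/k},\qquad U=\sum_{r=1}^k\omega^rp_r,\qquad X_j=U^jXU^{*j}\quad(1\leq j\leq k).$$
Then $U$ is a unitary of $P\A P$ and $X_j=U^j(PXP)U^{*j}$. In particular, each $X_j$ has the same distribution as $PXP$ in $(P\A P,\tau_P)$.

\begin{lemma}\label{lem:free}
The elements $X_1,\dots,X_k$ are free in $(P\A P,\tau_P)$.
\end{lemma}

\begin{proof}
Let $\W$ be the linear span of the words $a_0B_1a_1\cdots B_ma_m$, $m\geq0$, in which the $a_i$ are centered polynomials in $X$ and the $B_i$ are centered elements of $\Mn$. For $w,w'\in\W$ and $B\in\Mn$ we have
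\begin{equation}\label{eq:words}
\tau(Bw)=0,\qquad\text{and}\qquad wBw'\in\W\ \text{ if }\tau(B)=0.
\end{equation}
The first statement is the definition of freeness, applied to the scalar part and to the centered part of $B$. The second is concatenation of words.

By (a), any polynomial in $X$ and $P$ is a linear combination of $1$ and of alternating products of $Q=P-\frac kn1$ and centered polynomials in $X$. Multiply it on both sides by $P$. Since $PQ=QP=(1-\frac kn)P$, a factor $Q$ at either end becomes a scalar. Hence every polynomial in $PXP$, formed in the corner, equals $cP+PwP$ with $c\in\mathbb C$ and $w\in\W$. By \eqref{eq:words}, its trace under $\tau_P$ is $c$. So every centered polynomial in $X_j$ has the form $U^jwU^{*j}$ with $w\in\W$.

Consider a product of such elements in which neighbouring indices differ:
$$U^{j_1}\,w_1\,(U^{*j_1}U^{j_2})\,w_2\cdots w_{m-1}\,(U^{*j_{m-1}}U^{j_m})\,w_m\,U^{*j_m}.$$
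The matrices in parentheses are centered, because $\sum_{r=1}^k\omega^{(j-i)r}=0$ for distinct $i,j\in\{1,\dots,k\}$. By \eqref{eq:words}, the product equals $U^{j_1}wU^{*j_m}$ for some $w\in\W$, and its trace is $\tau(U^{*j_m}U^{j_1}w)=0$.
\end{proof}

\subsection{Positivity of the maps associated to measures}

\begin{proposition}\label{prop:law}
For every projection $P\in\Mn$ of rank $k\geq1$, the distribution $\nu_P$ of $\frac nkPXP$ in $(P\A P,\tau_P)$ satisfies $\nu_P^{\boxplus k}=\mu^{\boxplus n}$.
\end{proposition}

\begin{proof}
Summing over the roots of unity removes the off-diagonal blocks:
$$\sum_{j=1}^k\frac nkX_j=\frac nk\sum_{r,s=1}^k\Big(\sum_{j=1}^k\omega^{j(r-s)}\Big)p_rXp_s=\sum_{r=1}^k n\,p_rXp_r.$$
By Lemma \ref{lem:free}, the left side has distribution $\nu_P^{\boxplus k}$. For $m\geq1$, the $m$-th moment of the right side is
$$\frac nk\sum_{r=1}^k\tau\big((n\,p_rXp_r)^m\big)=n\,\tau\big((n\,E_{11}XE_{11})^m\big).$$
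Here we used (b): each $p_r$, like $E_{11}$, is a projection of trace $1/n$ free from $X$. Thus $\nu_P^{\boxplus k}$ depends neither on $P$ nor on $k$. For $P=1$ we have $k=n$ and $\nu_P=\mu$, so its value is $\mu^{\boxplus n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $P\in\Mn$ be any projection of rank $k$. By Proposition \ref{prop:law} and \eqref{eq:root}, the element $\frac nkPXP$ has distribution $\mu^{\boxplus n/k}$. As $\tau_P$ is faithful, $PXP\geq0$ if and only if $\supp(\mu^{\boxplus n/k})\subseteq[0,\infty)$. Lemma \ref{lem:positive} concludes the proof.
\end{proof}

\section{GUE states and maps}\label{sec:gue}

We write $\mathrm{GUE}_N$ for the Gaussian Unitary Ensemble of size $N$ with entries of variance $1/N$. This distribution is invariant under unitary conjugation and under transposition. We need one classical fact \cite[Chapter 2]{agz}: if $H_N$ is $\mathrm{GUE}_N$ for each $N$, then almost surely
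\begin{equation}\label{eq:wigner}
\lambda_{\max}(H_N)\to2,\qquad\lambda_{\min}(H_N)\to-2,\qquad\tfrac1N\Tr H_N\to0,\qquad\tfrac1N\Tr H_N^2\to1.
\end{equation}
The deviation probabilities are summable, so no assumption on the joint distribution of the $H_N$ is required.

For $A\in\Mn\otimes\Md$, let $A(i,j)\in\Md$ denote its $(i,j)$ block, so that $\Phi_d(E_{ij})=C_d(i,j)$. Parts (1) and (3) below follow \cite{chn}, as does the use of a net in part (2). The simplification is in part (2). There, \cite{chn} appeals to a general approximation theorem, based on free compression and on norm convergence for products of random matrices. We only use the fact that a corner of a GUE matrix is a rescaled GUE matrix, and we do not reprove the general theorem.

\begin{proof}[Proof of Theorem \ref{thm:gue}]
(1) The blocks of $G_d$ on and above the diagonal are independent, and each has a distribution invariant under transposition. So the partial transpose of $G_d$ is again $\mathrm{GUE}_{nd}$. By \eqref{eq:wigner}, the least eigenvalues of $Z_d$ and of its partial transpose both tend to $2-2\alpha>0$.

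(2) For a unit vector $x\in\mathbb C^n$,
$$\sqrt n\,\Phi_d(xx^*)=(2+\varepsilon)I+H(x),\qquad H(x)=\sqrt n\,(\bar x\otimes I_d)^*G_d^\top(\bar x\otimes I_d).$$
By unitary invariance, $H(x)$ is distributed as $\sqrt n\,G_d(1,1)$, which is $\mathrm{GUE}_d$. Fix a finite net of mesh $\varepsilon/(12\sqrt n)$ in the unit sphere of $\mathbb C^n$. By \eqref{eq:wigner}, almost surely for all large $d$, we have $\|G_d\|\leq3$ and $\|H(y)\|\leq2+\varepsilon/2$ at every point $y$ of the net. Since $\|H(x)-H(y)\|\leq2\sqrt n\,\|G_d\|\,\|x-y\|$, it follows that $\|H(x)\|\leq2+\varepsilon$ for all unit vectors $x$. Hence $\Phi_d$ is positive.

The Choi matrix $C_d$ is the image under $\id_n\otimes\Phi_d$ of the positive matrix $\sum_{i,j}E_{ij}\otimes E_{ij}$. Its least eigenvalue tends to $(2+\varepsilon)/\sqrt n-2$, which is negative if $2+\varepsilon<2\sqrt n$.

(3) Let $\beta=d^{-1/2}\sum_{i=1}^de_i\otimes e_i$ be the Bell vector. By \eqref{eq:wigner},
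$$\big\langle\beta,[\Phi_d\otimes\id_d](Z_d)\beta\big\rangle=\frac1d\sum_{i,j=1}^n\Tr\big[C_d(i,j)^\top Z_d(i,j)\big]=\frac1d\Tr\big(C_d^\top Z_d\big)\longrightarrow2(2+\varepsilon)\sqrt n-\alpha n.$$
The limit is negative if $2(2+\varepsilon)<\alpha\sqrt n$. Since $\Phi_d$ is positive, $Z_d$ is then entangled.
\end{proof}

\end{document}
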